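# A Polynomial-Size Linear Program with No Improper ISI Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear programming (LP) detector of Taghavi and Siegel avoids the trellis, but on some ISI channels it fails even without noise. We show that these failures can be removed at polynomial cost. We consider binary inputs, block length $n$, and time-invariant channels of memory $\mu\le n$ whose entire output is observed. We construct one polytope of size polynomial in $n$, independent of the channel, for which the word error rate tends to zero on every such channel as the SNR grows. This error rate is asymptotically equal to that of maximum-likelihood detection whenever the matched-filter bound is less than twice the SNR of ideal zero-forcing decision feedback. Channels with i.i.d. zero-mean Gaussian taps meet this condition with probability tending to one as $\mu$ grows. In contrast, a channel-independent polytope that removes the error floor on all time-varying channels of memory $\mu<n$ needs at least $1.5^\mu-1$ inequalities.

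## I. Introduction

Maximum-likelihood (ML) detection under intersymbol interference (ISI) is usually performed on a trellis with $2^\mu$ states. Taghavi and Siegel [1] replaced the trellis by a small linear program in which the channel enters only through the objective. They distinguished three kinds of channels. On *LP-proper* channels, the program always finds the ML word. On *asymptotically LP-proper* channels, its word error rate (WER) approaches that of ML detection at high SNR. On *LP-improper* channels, the WER stays bounded away from zero, sometimes even after the parity checks of a code are added.

Flanagan [2] and Kim and Pfister [3] studied programs that are exact in the uncoded case, but these contain the whole trellis. Kudekar *et al.* [4] strengthened the pairwise program with cliques and triangles, and observed near-optimal performance on a two-dimensional channel with weak interference. Jaldén *et al.* [5] showed that semidefinite relaxation is exact when the noise is small enough. Klein [6] gave a polynomial-time search for lattice points that are unusually close to the received vector. These results leave open whether a fixed linear program, much smaller than the trellis, can work on general ISI channels.

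We answer this question with two constructions. The first has $O(n^2+n\mu^2\log n)$ inequalities and leaves no time-invariant channel of memory $\mu\le n$ improper. The second has $n^{O(k)}$ inequalities for each fixed $k$. It makes such a channel asymptotically proper whenever ideal decision feedback loses a factor of less than $k$ against the matched-filter bound. Spectral nulls are allowed. The choice $k=2$ covers a long channel with random Gaussian taps with high probability. For $n\ge2\mu$, the same channel is, with high probability, improper for the program of [1] and for every fixed level of its local strengthening. We also prove that time invariance is essential, and that our exactness guarantee requires a size exponential in $k$.

All high-SNR statements are for fixed $n$. The exponents in the second construction are large, so it describes the power of LP detection and is not a practical receiver.

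Section II gives the model. Sections III and IV contain the two constructions, Section V proves the lower bounds, and Section VI concludes.

## II. Relaxations of the Detection Problem

### A. Channel Model

Let $h(D)=\sum_{i=0}^{\mu}h_iD^i$ be a nonzero real polynomial, where $1\le\mu\le n$ and $n\ge2$. A uniformly random word $x=(x_0,\dots,x_{n-1})\in\{\pm1\}^n$ is sent, and the receiver observes
$$r=Hx+w .$$
Here $H$ is the $(n+\mu)\times n$ convolution matrix, and $w$ is white Gaussian noise of variance $\sigma^2$. The matrix displayed in [1] omits the last $\mu$ outputs, and the resulting edge effect is neglected there. We keep these outputs, so $P=H^TH$ is exactly Toeplitz and positive definite.

We write $\langle\cdot\rangle$ for the average over the unit circle, and put
$$M=\exp\langle\ln|h|\rangle,\qquad \kappa(h)=\|h\|_2^2/M^2\ge1 .$$
Thus $\kappa$ is the ratio of the matched-filter bound to the SNR of an ideal zero-forcing decision-feedback equalizer.

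### B. Problem Relaxation

The ML detector minimizes $f(x)=\|r-Hx\|_2^2$ over all words. Let $f^*$ be the minimum. We linearize $f$ by introducing a symmetric matrix $Y$ in place of $xx^T$.

**Definition 1.** A *relaxation* is a polytope of pairs $(x,Y)$, not depending on $h$ or $r$, that contains $(x,xx^T)$ for every word and satisfies
$$Y_{ss}=1,\qquad 1+\alpha x_s+\beta x_t+\alpha\beta Y_{st}\ge0\quad(s\ne t;\ \alpha,\beta=\pm1). \tag{1}$$
Its *size* is the number of inequalities describing it, with auxiliary variables allowed. *LP detection* minimizes the affine function
$$F(x,Y)=f(x)+\operatorname{tr}(PC),\qquad C=Y-xx^T,$$
and succeeds if the transmitted word is the unique minimizer.

For $|s-t|\le\mu$, the constraints (1) are those of [1] in bipolar form. They say that each pair of symbols has a joint distribution. Hence
$$|C_{st}|\le\sqrt{C_{ss}C_{tt}}, \tag{2}$$
and every integral solution is an ML word.

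**Definition 2.** For a given relaxation, a channel is *improper* if the WER does not tend to zero as $\sigma\to0$. It is *asymptotically proper* if the ratio of the WER to that of ML detection tends to one.

## III. Eliminating Improper Channels

Every ISI metric is a nonnegative combination of squared Fourier coefficients. We therefore constrain the squares of a fixed list of rounded sinusoids. Spectral nulls call for very fine rounding, which the next lemma makes affordable. It is a form of the folding construction of [7], [8].

**Lemma 1.** Let $v\in\mathbb Z^n$ and $\|v\|_1\le2^{\ell-1}$. The system
$$u_0=2^{\ell-1}+v^Tx,\qquad 0\le u_i\le\min(u_{i-1},\,2^{\ell-i+1}-u_{i-1})\quad(1\le i\le\ell),$$
$$4^{\ell-1}-v^TYv=\sum_{i=1}^{\ell}2^{\ell-i}u_i$$
is feasible at $(x,xx^T)$ for every word, and it implies $v^TCv\ge0$.

*Proof.* Put $p_i=u_i(2^{\ell-i}-u_i)$. The constraints give
$$p_{i-1}\ge u_i(2^{\ell-i+1}-u_i)=p_i+2^{\ell-i}u_i,\qquad p_\ell\ge0 .$$
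Since $p_0=4^{\ell-1}-(v^Tx)^2$, summing gives $v^TYv\ge(v^Tx)^2$. For a word, take each $u_i$ at its upper bound. Then $u_\ell\in\{0,1\}$ and equality holds throughout. ∎

**Theorem 1.** For $1\le\mu\le n$, there is a relaxation of size $O(n^2+n\mu^2\log n)$ for which no channel of memory at most $\mu$ is improper. This remains true if transmission is restricted to a code and any constraints valid for that code are added.

*Proof.* Let $N=4n\mu$, and let $B$ be the least integer with $2^B\ge4n(2N)^{2\mu+1}$. For each $N$th root of unity $\zeta$, round the real and imaginary parts of $(2^B\zeta^s)_s$ to the nearest integer vectors. Impose (1), and impose Lemma 1 for these $2N$ vectors. Since $\ell=O(\mu\log n)$ suffices, the size is as stated.

*1) A bound on the covariance term.* Put $\tau=\operatorname{tr}C$ and $c(\zeta)=\sum_{s,t}C_{st}\zeta^{s-t}$. We claim that
$$\operatorname{tr}(PC)\ge\tfrac12(2N)^{-2\mu-1}\|h\|_2^2\,\tau. \tag{3}$$
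By (2), $\sum|C_{st}|\le n\tau$, so we may assume $\tau>0$. Lemma 1 and the rounding error give
$$-2^{1-B}n\tau\le c(\zeta)\le n\tau .$$
Over the $N$ roots of unity, the averages of $c$, $|h|^2$ and $|h|^2c$ are $\tau$, $\|h\|_2^2$ and $\operatorname{tr}(PC)$, respectively. In particular, $c(\zeta)\ge\tau/2$ at $N/(2n)=2\mu$ or more of these points.

The points are at least $4/N$ apart, and $h$ has at most $\mu$ zeros. So some $\zeta_0$ with $c(\zeta_0)\ge\tau/2$ is at distance at least $2/N$ from every zero $\alpha$. Considering $|\alpha|\le3$ and $|\alpha|>3$ separately gives $|\zeta_0-\alpha|\ge(1+|\alpha|)/(2N)$. Multiplying over the zeros yields $|h(\zeta_0)|\ge(2N)^{-\mu}\|h\|_2$. Therefore
$$\operatorname{tr}(PC)\ge\big((2N)^{-2\mu-1}-2^{1-B}n\big)\|h\|_2^2\,\tau,$$
which proves (3).

*2) Stability under noise.* This step parallels the analysis of semidefinite relaxation [5]. Let $\lambda>0$ be the smaller of the coefficient of $\tau$ in (3) and the least eigenvalue of $P$. If $x^0$ is sent, then
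$$\begin{aligned}F(x,Y)-f(x^0)&\ge2w^TH(x^0-x)+\lambda\big(\|x^0-x\|_2^2+n-\|x\|_2^2\big)\\&\ge2\big(\lambda-\|H^Tw\|_\infty\big)\|x^0-x\|_1 .\end{aligned}$$
Detection therefore succeeds whenever $\|H^Tw\|_\infty<\lambda$, and the probability of this event tends to one. Further constraints that retain $x^0$ do not affect the argument. ∎

## IV. Attaining ML Performance

The margin $\lambda$ above can be extremely small. We now construct a relaxation that is exact up to and beyond the noise level at which ML detection starts to make errors.

**Theorem 2.** For each fixed integer $k\ge1$ and every $n$, there is a relaxation of size $n^{O(k)}$, constructible in time $n^{O(k)}$, with the following property. If
$$\mu\le n,\qquad\kappa(h)\le k,\qquad f^*\le kM^2,$$
then the LP optimum equals $f^*$. If, in addition, the ML word is unique, it is the unique LP solution.

Constants in exponents of $n$ are absolute, while other implied constants may depend on $k$. We may assume that $n$ is large in terms of $k$, using the exact convex hull otherwise.

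The proof has two main ingredients. Short checksums locate the first disagreement with a reference word, with an error that is inverse polylogarithmic in $n$. A subharmonic function then limits the effect of this error on the metric to a smaller polylogarithmic factor.

### A. The Polytope

Put $d=\lceil\sqrt{\ln n}\rceil$, $m=\lceil\log_dn\rceil$ and $\delta=\ln^{-4}n$. Let $\mathcal Q$ be the set of primes in $[\ln^7n,\,2\ln^7n]$, and fix $q_0\in\mathcal Q$. Note that $q^{m+d}=n^{O(1)}$ for $q\in\mathcal Q$. Let $C_0$ be a sufficiently large absolute integer.

A *basic form* is a linear form whose coefficient vector is the restriction, to an interval of positions, of one of the following integer vectors:

1. The rounded real or imaginary part of $(n^{C_0}z^{s-t})_{s\ge t}$, where $0\le t<n$ and $z\in n^{-C_0}(\mathbb Z+i\mathbb Z)$ lies in the closed unit disc.
2. The vector $(2^s\bmod p)_s$, for a prime $p\le n^3$.
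3. The vector $(a_1^{s_1}\cdots a_m^{s_m}\bmod q_0)_s$, where $a\in(\mathbb F_{q_0}^*)^m$ and $s_1,\dots,s_m$ are the base-$d$ digits of $s$, least significant first.

Single symbols are basic forms. For any $|z|\le1$, two forms of the first kind approximate an interval sum $\sum x_sz^{s-t}$ over positions $s\ge t$, after rescaling, with error $O(n^{1-C_0})$ per coefficient. A tilde will indicate that such a sum has been replaced by its approximation.

Arrange the positions from left to right as leaves of a $d$-ary tree of height $m$, padding with zeros. Given a basic form $v$, a prime $q\in\mathcal Q$ and $b\in\mathbb F_q^m$, the *label* of a node $I$ is $\sum_{s\in I}v_sx_s\bmod q$. If the children of a node of height $i$ have labels $\lambda_0,\dots,\lambda_{d-1}$, the *left check* of child $j$ is $\sum_{j'<j}b_i^{j'}\lambda_{j'}$.

A *test* is either a basic form or, for some $(v,q,b,I)$, the list of labels and left checks of $I$, its ancestors and its children. There are $n^{O(1)}$ tests, each taking $n^{O(1)}$ values. A *cell* is a set of words obtained by prescribing the values of at most $20k$ tests. A function of the word is *local* if at most $20k$ tests determine it. Every product and pointwise comparison below stays within this limit.

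The polytope consists of the linear functionals $L$, on the span of the cell indicators, such that
$$L(1)=1,\qquad L(\mathbf 1_{\mathcal A})\ge0\quad\text{for every cell }\mathcal A .$$
We map $L$ to $(L(x),L(xx^T))$, so the objective is $L(f)$. This is a Sherali–Adams construction [9] with tests in place of symbols. Its essential property is that **$L$ preserves any pointwise inequality whose two sides are jointly local**.

Evaluation at a word is feasible, and (1) holds, so this is a relaxation of size $n^{O(k)}$. The number of words in the intersection of two cells can be computed in time $n^{O(k)}$ by dynamic programming on partial sums. These numbers form the Gram matrix of the indicators, whose kernel supplies all the linear equations on $L$. This proves the claim about construction time.

### B. Locating the First Disagreement

The following search borrows the descent to a differing coordinate from Karchmer and Wigderson [10], and the use of hashing to find the first such coordinate from Nisan [11]. The additional requirement here is that each step of the analysis be local.

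Fix a word $c$ and an interval $J$. Let $e=x-c$ on $J$ and $e=0$ elsewhere, and evaluate labels and left checks at $e$. The root is *reached* if its label is nonzero. Another node is reached if its parent is reached, its label is nonzero and its left check is zero. Let $R_I$ indicate that $I$ is reached. Write $R_t$ for the leaf $t$, and $R_\infty=1-R_{\rm root}$. For finite $t$, $R_t=1$ implies $e_t\ne0$.

Unless stated otherwise, we use $q=q_0$ and a form of the third kind, with a uniformly random *seed* $(a,b)$. The symbol $\mathbb E$ averages over seeds, and sums over $t$ include $\infty$.

**Lemma 2.** Let $L$ be feasible, and let $\varphi\ge0$ be local and independent of the seeds.

1. For every seed, $L(\varphi)\le\sum_tL(\varphi R_t)$. Moreover, $\mathbb E\sum_tL(\varphi R_t)\le(1+\delta)L(\varphi)$. Both statements hold for any $v$ and $q$, with only $b$ random.
2. If $\varphi$ vanishes whenever $e_s=0$, then $\mathbb E\sum_{t>s}L(\varphi R_t)\le2\delta L(\varphi)$.
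3. If $R'$ uses an independent seed, then $\mathbb E\sum_tL(\varphi R_t(1-R'_t))\le5\delta L(\varphi)$.
4. If the basic form $y$ is supported on positions before $t$, then
$$\mathbb E\,L(\varphi R_t\mathbf 1[y(e)\ne0])\le3\delta\,L(\varphi\mathbf 1[y(e)\ne0]).$$

*Proof.* 1) If a node $I$ of height $i\ge1$ is reached, so is its first child with a nonzero label. The left check of each later child is a nonzero polynomial in $b_i$ of degree less than $d$. Since $R_I$ does not depend on $b_i$, we obtain the local inequalities
$$R_I\le\sum_{I'\text{ child of }I}R_{I'},\qquad \mathbb E_{b_i}\sum_{I'\text{ child of }I}R_{I'}\le(1+d^2/q)R_I .$$
Multiply by $\varphi$, apply $L$, and descend the tree, using $(1+d^2/q)^m\le1+\delta$.

2) Let $I_i$ be the ancestor of $s$ at height $i$, and let $N_i$ indicate that its label is nonzero. Then $N_0=1$ on the support of $\varphi$. Once the other coordinates of $a$ are fixed, the label of $I_i$ is a polynomial in $a_i$ of degree less than $d$. Its coefficients are determined by one test, and it is a nonzero polynomial when $N_{i-1}=1$. Hence
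$$\mathbb E_{a_i}N_{i-1}(1-N_i)\le d/(q_0-1)$$
is a local inequality. Telescoping, as in the proof of the Schwartz–Zippel lemma, gives
$$\sum_{i=0}^m\mathbb E\,L(\varphi(1-N_i))\le\frac{m^2d}{q_0-1}L(\varphi)\le\delta L(\varphi).$$
If $I_i$ is reached and $N_{i-1}=1$, then $I_{i-1}$ or a sibling to its left is reached. Apply this at each height, and expand the left siblings into leaves as in part 1. This gives
$$L(\varphi)\le\sum_{t\le s}L(\varphi R_t)+\sum_{i=0}^mL(\varphi(1-N_i)).$$
The terms with $t\le s$ thus have average total at least $(1-\delta)L(\varphi)$. Now use the upper bound in part 1.

3) By part 1, the quantity is at most $\mathbb E\sum_{t\ne t'}L(\varphi R_tR'_{t'})$. By symmetry, this is twice the sum over $t<t'$. Applying part 2 to $\varphi R_t$, and then part 1, gives the bound $4\delta(1+\delta)L(\varphi)$.

4) Split $\varphi$ according to the value of $y(e)$. We may then assume that $y(e)$ is a fixed nonzero integer on the support of $\varphi$. This integer has size $n^{O(1)}$, so some $q\in\mathcal Q$ does not divide it. Run an independent search $R''$ with the form $y$ and this prime. Then $\varphi R''_\infty=0$, and only leaves $s<t$ can be reached. Part 1 gives
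$$L(\varphi R_t)\le\sum_{s<t}L(\varphi R''_sR_t).$$
Apply part 2 to each $\varphi R''_s$, and then part 1 to $R''$. The average is at most $2\delta(1+\delta)L(\varphi)$. ∎

### C. The Cost of an Almost Known Prefix

From now on, assume the hypotheses of Theorem 2. Let $h'$ be the minimum-phase polynomial with $|h'|=|h|$ on the circle and $h'_0=M$. Filter $r$ by the all-pass function $h'/h$, and discard the samples outside $[0,n+\mu)$. This replaces $h$ by $h'$ and lowers $f$ by a nonnegative constant. After scaling, we may therefore assume
$$h_0=1,\qquad\|h\|_2^2\le k,\qquad f^*\le k .$$
Define the residual polynomial $V_x(z)=\sum_j(r-Hx)_jz^j$, so that $f(x)=\langle|V_x|^2\rangle$. Since $f(x)\le k(2n+1)^2$, its coefficients have absolute sum at most $n^2$.

A prefix $\pi$ of length $t$ determines the first $t$ coefficients of $V_x$. Let $\rho(\pi)$ be the sum of their squares. The notation $y(x-\pi)$ always restricts $y$ to the positions of $\pi$.

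**Lemma 3.** Let $R$ be a local indicator, let $\rho=\rho(\pi)\ge1$, and let $\beta$ be the maximum of $L(R\,\mathbf 1[y(x-\pi)\ne0])$ over basic forms $y$. Then
$$\big\langle L(R|\tilde V_x|^2)\big\rangle\ge\rho\Big[\big(1-O(n^{-1}\ln^2n)\big)L(R)-O(\ln^3n)\,\beta\Big].$$

*Proof.* Replace the first $t$ symbols of $x$ by $\pi$, and write the residual of the resulting word as $z^t(u(z)+A_x(z))$. Here $u$ contains only negative powers, depends only on $\pi$, and satisfies $\langle|u|^2\rangle=\rho$. Also, $A_x$ is a fixed polynomial minus $h(z)\sum_{s\ge t}x_sz^{s-t}$. We will express the orthogonality of $u$ and $A_x$ through functions that grow only logarithmically in $A_x$.

*1) A representation of $\bar u$.* On the disc $|\xi|^2\le1-1/n$, let $\nu$ be area measure, normalized so that the unit disc has area one, divided by $1-|\xi|^2$. It is rotation invariant and has mass $\ln n$. Put
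$$B_\xi(z)=\frac{z-\xi}{1-\bar\xi z},\qquad K_\xi(\zeta)=\frac{1-|\xi|^2}{|\zeta-\xi|^2}.$$
For $|\zeta|=1$, we have $|B_\xi(\zeta)|=1$, $\int K_\xi(\zeta)\,d\nu=\ln n$, and
$$B_\xi(\zeta)K_\xi(\zeta)=(1-|\xi|^2)\sum_{j\ge0}(j+1)\bar\xi^{\,j}\zeta^{j+1}.$$
Write $\overline{u(\zeta)}=\sum_{j<t}u_j\zeta^{j+1}$, and define $p(\xi)=\sum_{j<t}u_j(1-1/n)^{-j-1}\xi^j$. Termwise integration, together with $(1-1/n)^{-n}\le4$, gives
$$\int p(\xi)B_\xi(\zeta)K_\xi(\zeta)\,d\nu=\overline{u(\zeta)},\qquad\int|p|^2d\nu\le16\rho\ln n. \tag{4}$$
Finally, set
$$g(\xi)=(|p(\xi)|^2+\rho)\ln n,\qquad\psi_\xi(z)=\ln\Big(\frac1n+\Big|1+\frac{p(\xi)}{g(\xi)}B_\xi(z)A_x(z)\Big|^2\Big).$$
Let $\tilde\psi_\xi$ be the same expression with $\tilde A_x$ in place of $A_x$. For each $z$, it is determined by two basic forms.

*2) A mean-value inequality under $L$.* We claim that
$$\big\langle K_\xi\,L(R\tilde\psi_\xi)\big\rangle\ge-O(1/n)L(R). \tag{5}$$
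We may assume $L(R)>0$. Let $T=B_\xi^{-1}$, which carries the uniform measure on the circle to the measure with density $K_\xi$. For each word, $\psi_\xi\circ T$ is subharmonic and is nonnegative at $0$. We have $|p|/g\le1$ and $1-|\xi|\ge1/(2n)$. Hence there is an absolute constant $c$, independent of $C_0$, such that the derivatives of $\psi_\xi\circ T$ up to order three are at most $n^c$ on the closed disc, and $|\tilde\psi_\xi-\psi_\xi|\le n^{c-C_0}$. Take $C_0\ge3c+7$ and $\eta=n^{-c-2}$.

Let $|z|\le1-\eta$ and $|\theta|=1$. By Taylor's theorem, $\tilde\psi_\xi(T(z))$ exceeds the mean of $\tilde\psi_\xi\circ T$ over the four points $z\pm\eta\theta$, $z\pm i\eta\theta$ by at most $O(\eta^2/n^2)$. This inequality involves only ten forms. It therefore also holds for
$$\Psi(z)=L\big(R\,\tilde\psi_\xi(T(z))\big)/L(R),$$
and for the average $\Psi_0$ of $\Psi$ over rotations about the origin.

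Consequently, for $|z|\le1-\eta$, the bounded function $\Psi_0(z)+|z|^2/n$ is smaller than its four-point mean by at least $\eta^2/(2n)$. Its supremum over the disc thus equals its supremum over $|z|>1-\eta$. There, the derivative bound, applied to two points at a time, shows that $\Psi_0$ is within $O(n^{-2})$ of $\langle\Psi\rangle$. Since $\Psi_0(0)\ge-n^{c-C_0}$, inequality (5) follows.

*3) Comparison with the metric.* On the circle, put
$$\Theta=\int g\tilde\psi_\xi K_\xi\,d\nu,\qquad W=\int gK_\xi\,d\nu .$$
By (4), $\langle W\rangle\le17\rho\ln^2n$. The inequality $\ln s\le s-1$ gives
$$g\tilde\psi_\xi\le g/n+2\operatorname{Re}(pB_\xi\tilde A_x)+|\tilde A_x|^2/\ln n .$$
We also have $\tilde\psi_\xi\le5\ln n$. Integrating these two bounds and using (4), we obtain
$$\Theta\le W/n+|u+\tilde A_x|^2-|u|^2,\qquad\Theta\le5W\ln n. \tag{6}$$

Let $\chi_\zeta$ indicate that at least one of the two forms approximating $\sum_{s<t}(x_s-\pi_s)\zeta^s$ is nonzero. Then $L(R\chi_\zeta)\le2\beta$. When $\chi_\zeta=0$, we have $|\tilde V_x|^2\ge|u+\tilde A_x|^2-1/n$. Use the first bound of (6) in this case and the second otherwise. At each $\zeta$, this gives the local inequality
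$$|\tilde V_x|^2\ge|u|^2+\Theta-\frac{W+1}{n}-\chi_\zeta\big(|u|^2+5W\ln n\big).$$
Multiply by $R$, apply $L$, and average over the circle. By (5), $\langle L(R\Theta)\rangle\ge-O(\langle W\rangle/n)L(R)$, and the lemma follows. ∎

### D. Proof of Theorem 2

Given $x_0,\dots,x_{t-1}$, the two choices of $x_t$ give residuals at time $t$ that differ by $2$. Designate as a *reversal* one choice whose residual has magnitude at least $1$. A word is determined by its reversal times. Let $\mathcal C$ be the set of words with at most $k$ reversals. Then $|\mathcal C|\le(n+1)^k$, and $\mathcal C$ contains every ML word.

For distinct words $c,c'$, the nonzero integer $\sum2^s(c_s-c'_s)$ has at most $n+1$ prime factors. A random prime $p\le n^3$ divides it with probability at most $1/(n+1)$. By a union bound over pairs, some $2k$ forms of the second kind separate all words of $\mathcal C$. Let $S_c$ indicate that $x$ agrees with $c$ on these forms.

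Choose one random seed. Let $G_c$ be the product of $S_c$ and the indicator $R_\infty$ of the search on all positions with reference word $c$. The $G_c$ have disjoint supports. For a feasible $L$, put
$$Z=1-\sum_{c\in\mathcal C}G_c,\qquad\varepsilon=\mathbb E\,L(Z),\qquad\varepsilon_c=\mathbb E\,L(S_c-G_c).$$
The indicator $Z$ is determined by $2k+1$ basic forms, and $\sum_c\varepsilon_c\le\varepsilon$.

*1) The cost on $G_c$.* For a basic form $y$, write $\chi=\mathbf 1[y(x-c)\ne0]$. Part 4 of Lemma 2 gives
$$\mathbb E\,L(G_c\chi)\le3\delta L(S_c\chi)\le3\delta\big(\mathbb E\,L(G_c\chi)+\varepsilon_c\big).$$
Hence
$$\mathbb E\,L(G_c\chi)\le4\delta\varepsilon_c. \tag{7}$$

Put $e=x-c$ and $E(\zeta)=\sum e_s\zeta^s$, so that $f(x)=\langle|V_c-hE|^2\rangle$. Replacing $E$ by $\tilde E$ changes this by a quadratic polynomial in $e$ with no constant term and with absolute coefficient sum $O(1/n)$. By (7) for single symbols, the change in $\mathbb E\,L(G_cf)$ is $O(\delta\varepsilon_c)$. At each $\zeta$, we also have the local inequality
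$$|V_c-h\tilde E|^2\ge|V_c|^2\,\mathbf 1[\tilde E=0].$$
By (7), $\mathbb E\,L(G_c\mathbf 1[\tilde E=0])\ge\max(0,\ \mathbb E\,L(G_c)-8\delta\varepsilon_c)$. Therefore
$$\mathbb E\,L(G_cf)\ge\min(f(c),k+1)\,\mathbb E\,L(G_c)-O(\delta\varepsilon_c). \tag{8}$$

*2) The cost on $Z$.* Fix the seed defining $Z$, and perform up to $k+1$ further searches with independent seeds. Put $t_0=-1$. Search $i$ uses the positions after $t_{i-1}$, and its reference word is the word with reversals exactly at $t_1,\dots,t_{i-1}$. Its outcome is $t_i$. We stop at the outcome $\infty$ or after $k+1$ searches.

For each sequence of outcomes $\omega$, let $R_\omega$ be the product of the corresponding indicators. If $\omega$ ends in $\infty$, let $\pi_\omega\in\mathcal C$ be its last reference word. Otherwise, let $\pi_\omega$ be the prefix ending at $t_{k+1}$ with reversals at $t_1,\dots,t_{k+1}$. In the latter case, $\rho(\pi_\omega)\ge k+1$. Iterating part 1 of Lemma 2 gives
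$$L(\varphi)\le\mathbb E\sum_\omega L(\varphi R_\omega)\le(1+\delta)^{k+1}L(\varphi) \tag{9}$$
for nonnegative local $\varphi$ independent of these seeds.

Let $\beta_\omega=\max_yL(ZR_\omega\mathbf 1[y(x-\pi_\omega)\ne0])$, where $y$ ranges over basic forms. We claim that
$$\mathbb E\sum_\omega\beta_\omega=O(\delta)L(Z). \tag{10}$$
Choose a maximizing $y$, and let $y_i$ be its restriction to the positions strictly between $t_{i-1}$ and $t_i$. On these positions, $\pi_\omega$ agrees with the reference word of search $i$. When $R_\omega=1$, $x$ agrees with $\pi_\omega$ at every finite $t_i$. Let $R'_{i,t_i}$ be the indicator of the outcome $t_i$ in a copy of search $i$ with a fresh seed. On the support of $R_\omega$,
$$\mathbf 1[y(x-\pi_\omega)\ne0]\le\sum_i\Big(1-R'_{i,t_i}+R'_{i,t_i}\mathbf 1[y_i(x-\pi_\omega)\ne0]\Big).$$
For the terms $1-R'_{i,t_i}$, sum out the later searches by part 1 of Lemma 2, apply part 3, and then sum out the earlier searches. For the remaining terms, apply part 4 with $\varphi=ZR_\omega$, noting that $y$ is independent of the fresh seed, and then use (9). Each $i$ contributes $O(\delta)L(Z)$, which proves (10).

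If $\omega$ ends in $\infty$, then $Z=1$ forces one of the $2k+1$ forms defining $Z$ to differ at $x$ and $\pi_\omega$. Thus $L(ZR_\omega)\le(2k+1)\beta_\omega$. By (9) and (10), the other sequences carry average mass at least $(1-O(\delta))L(Z)$.

Apply Lemma 3 to each of these other sequences, with $R=ZR_\omega$. Its left side is nonnegative, so $\rho$ may be replaced by $k+1$. Sum over $\omega$, and use (10) and the upper bound in (9) with $\varphi=Z|\tilde V_x(\zeta)|^2$. Since $\delta\ln^3n\to0$, we find
$$\big\langle L(Z|\tilde V_x|^2)\big\rangle\ge(k+1-o(1))L(Z).$$
The coefficients of the quadratic polynomials $\langle|\tilde V_x|^2\rangle$ and $f$ differ by $O(1/n)$ in total. Hence
$$L(Zf)\ge(k+1-o(1))L(Z), \tag{11}$$
uniformly in $h$, $r$, $L$ and the seed.

*3) Exactness.* Adding (8) and the average of (11) gives, for large $n$,
$$L(f)\ge\sum_{c\in\mathcal C}\min(f(c),k+1)\,\mathbb E\,L(G_c)+\big(k+\tfrac12\big)\varepsilon .$$
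The weights $\mathbb E\,L(G_c)$ and $\varepsilon$ are nonnegative and sum to one. Since $f^*\le k$, we conclude that $L(f)\ge f^*$. Evaluation at an ML word attains this value. If the ML word $c^*$ is unique, equality forces $\varepsilon=0$ and $\mathbb E\,L(G_{c^*})=1$. Then (7), applied to single symbols, gives $L(x)=c^*$. ∎

### E. Implications for the Error Rate

**Corollary 1.** For fixed $k$, there is a relaxation of size $n^{O(k)}$ for which no channel of memory $\mu\le n$ is improper, and every such channel with $\kappa(h)<k$ is asymptotically proper.

*Proof.* Intersect the relaxation of Theorem 2 with that of Theorem 1 for memory $n$. The ML word is almost surely unique, and $f^*\le\|w\|_2^2$. The two detectors therefore disagree with probability at most
$$\Pr[\|w\|_2^2>kM^2]=\exp\big(-(kM^2+o(1))/2\sigma^2\big).$$
Changing a single symbol shows that the ML error rate is at least
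$$Q(\|h\|_2/\sigma)=\exp\big(-(\|h\|_2^2+o(1))/2\sigma^2\big),$$
where $Q$ is the Gaussian tail function. Since $\|h\|_2^2<kM^2$, the first probability is negligible compared with the second. ∎

We next consider the random channel model simulated in [1].

**Corollary 2.** Let the taps be i.i.d. standard Gaussian. With probability tending to one as $\mu\to\infty$, the channel is asymptotically proper, at every block length $n\ge\mu$, for the polynomial-size relaxation with $k=2$.

*Proof.* We use a standard computation of $M$. Put $X(\theta)=\ln\big(|h(e^{i\theta})|^2/(\mu+1)\big)$. At distinct $\theta,\theta'\in(0,\pi)$, the normalized values of $h$ converge in law to independent standard complex Gaussians. The fourth moment of $X(\theta)$ is uniformly bounded, because the real and imaginary parts of the normalized value are Gaussian with variances summing to one.

Thus $\mathbb EX(\theta)\to-\gamma$ and $\mathbb EX(\theta)X(\theta')\to\gamma^2$, where $\gamma$ is Euler's constant. By dominated convergence, $\langle X\rangle\to-\gamma$ in mean square. Since $\|h\|_2^2/(\mu+1)\to1$, we get $\kappa(h)\to e^\gamma=1.781\ldots<2$ in probability. ∎

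## V. Limits of LP Detection

### A. Relaxations Based on a Few Symbols

The *level-$j$ relaxation* requires $(x,Y)$ to be the moments of consistent distributions on all sets of at most $j$ symbols. The program of [1] is equivalent to level 2, and the triangle constraints of [4] hold at level 3. Following [1], put $\lambda_l=-\sum_ih_ih_{i+l}$ and $\delta_\infty=1-\sum_{l\ge1}|\lambda_l|/\|h\|_2^2$. Their argument with the all-$\frac12$ vector extends as follows.

**Theorem 3.** If $j\ge2$, $n\ge2\mu$ and $\delta_\infty<1-5j$, then the channel is improper at level $j$. For fixed $j$, i.i.d. standard Gaussian taps satisfy $\delta_\infty<1-5j$ with probability tending to one as $\mu\to\infty$.

*Proof.* On any $j$ positions, take the signs of a centered Gaussian vector with unit variances and covariances $-\operatorname{sgn}(P_{st})/j$. The covariance matrix is diagonally dominant, and these distributions are consistent. They give $x=0$ and $Y_{st}=-\theta\operatorname{sgn}(P_{st})$ for $s\ne t$, where $\theta=\frac2\pi\arcsin\frac1j\ge\frac2{\pi j}$.

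At least half of all words $x^0$ satisfy $\|Hx^0\|_2^2\le2n\|h\|_2^2$. When such a word is received without noise, our point has cost at most
$$3n\|h\|_2^2-\theta n\sum_{l\ge1}|\lambda_l|<0=f(x^0).$$
This strict advantage persists under small noise.

For the last assertion, $2\sum_{l\ge1}|\lambda_l|\ge\max_\zeta|h(\zeta)|^2-\|h\|_2^2$. At the $(\mu+1)$th roots of unity in the open upper half-plane, the values $|h|^2/(\mu+1)$ are independent unit exponentials. Hence $\delta_\infty\to-\infty$ in probability. ∎

### B. Arbitrary Relaxations

We use the following consequence of the argument of Fiorini *et al.* [12] and the covering bound of Kaibel and Weltge [13].

**Lemma 4** ([12], [13]). Suppose that a polytope contains points $p_b$, and that affine functions $\ell_a$ are nonnegative on it, where $a,b\in\{0,1\}^j$ and $\ell_a(p_b)=(1-a^Tb)^2$. Then its size is at least $1.5^j-1$.

A *time-varying channel* of memory $\mu$ is an $(n+\mu)\times n$ matrix $H$ of full column rank with $H_{ts}=0$ unless $0\le t-s\le\mu$.

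**Theorem 4.** Let $n>\mu$.

1. A relaxation for which no time-varying channel of memory $\mu$ is improper has size at least $1.5^\mu-1$.
2. If $k\ge2$ and $\mu\ge4k^2$, a relaxation with the exactness property of Theorem 2 for all time-invariant channels of memory at most $\mu$ has size at least $1.5^{k-1}-1$.

*Proof.* 1) Given $a\in\{0,1\}^\mu$, let row $\mu$ of $H$ be $v^T=(-a_0,\dots,-a_{\mu-1},1,0,\dots,0)$. Let the other diagonal entries be $\epsilon>0$, and let all remaining entries be zero. Send the all-ones word without noise. Then $F\ge0$ on the relaxation, since otherwise failure would persist under small noise.

Letting $\epsilon\to0$ shows that the linearization of $\frac14(v^T(\mathbf 1-x))^2$ is nonnegative on the relaxation. At a word with $x_\mu=-1$ and $x_s=1-2b_s$ for $s<\mu$, it equals $(1-a^Tb)^2$. Lemma 4 applies.

2) By the Erdős–Turán construction [14], there is a set $S\subset\{0,\dots,4k^2\}$ of $k-1$ positions whose positive differences are distinct. Consider any quadratic function
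$$\phi(x)=\sum_{s<t}A_{st}x_sx_t-\sum_su_sx_s$$
of the symbols in $S$. Put
$$h(D)=1+\epsilon\sum_{s<t}A_{st}D^{t-s},\qquad r=H(\mathbf 1_{S^c}+\epsilon u).$$
As $\epsilon\to0$, we have $M\to1$, $\kappa\to1$ and $f^*\to k-1$. So the relaxation is exact for small $\epsilon$. The ML words then lie on the face where $x_s=1$ for all $s\notin S$.

By (2), the objective on this face is the linearization of $k-1+2\epsilon\phi+O(\epsilon^2)$. Subtract $k-1$, divide by $2\epsilon$, and let $\epsilon\to0$. It follows that the linearization of every $\phi$ has the same minimum on the face as $\phi$ has on words. Apply this, up to an additive constant, to $(1-a^Tb)^2$ with $b_s=(1-x_s)/2$, and use Lemma 4. ∎

## VI. Conclusion

On time-invariant ISI channels with $\mu\le n$, one polytope of polynomial size removes every error floor of LP detection. The same polytope attains the ML error rate at high SNR whenever $\kappa<2$, a condition that a long channel with random Gaussian taps meets with high probability. Both constructions use the Fourier structure shared by all convolutions, and for time-varying channels even the first conclusion requires exponential size. We have not determined whether a polytope of polynomial size can make every time-invariant channel asymptotically proper, with no bound on $\kappa$.
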